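# Error bounds, partial calmness and necessary conditions for bilevel optimal control problems with a linear lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel optimal control problems with a nonlinear upper level and a linear lower level, which has box constraints on the controls and linear terminal constraints. We prove that the lower level admits an error bound of Hoffman's type in a negative Sobolev norm if and only if its switching functions obey a bound of Feldbaum's type on the number of zeros. Under this condition and a regularity condition on the upper level, the value function reformulation is partially calm of order $\min\{1,2/\kappa\}$, where $\kappa-1$ is the largest multiplicity of a zero. At interior points of the domain of the value function, the associated necessary conditions then hold even if partial calmness fails. When the lower level cost and constraints determine the final state, the condition holds below a critical horizon and fails above it. Within this class the order $2/\kappa$ cannot be improved for $\kappa>2$. Above the critical horizon, partial calmness and the necessary conditions both fail for suitable polynomial data.

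*Key words and phrases.* bilevel optimal control, value function, partial calmness, error bound, bang-bang control.

## 1. Introduction

In a bilevel optimal control problem, a leader steers a system while anticipating the optimal response of a follower. Palagachev and Gerdts [15] derived necessary conditions for such problems when the leader's final state enters the follower's terminal constraint. They assume *partial calmness*, which means that the follower's optimality gap is an exact penalty. We ask for which followers this assumption, and the conditions derived from it, are actually true.

We treat followers with linear dynamics and box constraints, as in the example of [15]. The upper level problem is the following.

**Problem 1.1** (ULP).
$$
\begin{aligned}
\text{Minimize}\quad &\Phi(x(T),y(T))\\
\text{subject to}\quad &\dot y=F(x,y,v),\quad v(t)\in V,\quad y(0)=y_0,\\
&(x,u)\text{ solves LLP}(Ey(T)).
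\end{aligned}
$$

Here $E$ is a matrix, $T>0$ is fixed, and the lower level problem depends on $b\in\mathbb R^{k-1}$.

**Problem 1.2** (LLP($b$)).
$$
\begin{aligned}
\text{Minimize}\quad &c^\top x(T)\\
\text{subject to}\quad &\dot x=Ax+Bu,\quad u(t)\in[-1,1]^m,\quad x(0)=x_0\in\mathbb R^n,\\
&Dx(T)=b.
\end{aligned}
$$

Partial calmness goes back to Ye and Zhu [20]; see [19] for dynamic problems. In finite dimensions it holds for fully linear lower levels by Hoffman's error bound [9], and it is restrictive otherwise [8, 12]. Ways to weaken or avoid it include directional conditions [1, 2] and, in optimal control, relaxation [13]. Hoffman's theorem does not apply to Problem 1.2, which has a continuum of inequalities. The stability theory of bang-bang controls [5, 16] rests on growth conditions that force uniqueness, and these give only Hölder estimates in terms of the optimality gap.

Our results are as follows.

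- Theorem 2.2 characterizes the lower levels for which Hoffman's bound holds in a weak norm. Coupled inputs, nonunique solutions, coalescing switching times and abnormal endpoints are all allowed.
- For these lower levels, Theorem 3.4 gives an explicit order of partial calmness under a regularity condition on the leader. Theorem 3.5 gives necessary conditions without calmness, at interior values of $b$.
- Theorem 4.2 shows that, for $k=n$, these results are sharp within the class of problems with given $A,B,T$, except possibly at one critical value of $T$.

Let $\mathcal V(b)$ be the optimal value of LLP($b$), with $\inf\emptyset=+\infty$. This function is convex. We assume throughout:

- $(A_1)$ The pair $(A,B)$ is controllable, and the columns $B_1,\dots,B_m$ of $B$ are linearly independent.
- $(A_2)$ The matrix $L\in\mathbb R^{k\times n}$ with first row $c^\top$ and remaining rows $D$ has rank $k$.
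- $(A_3)$ The functions $\Phi$ and $F$ are $C^1$, and $V$ is compact and convex. The trajectories $y$ exist on $[0,T]$ and are bounded uniformly in the controls.

Put $\mathcal U=L^\infty([0,T],[-1,1]^m)$ and
$$
g_i(t)=Le^{(T-t)A}B_i,\qquad Mu=\sum_{i=1}^m\int_0^Tg_iu_i\,dt,\qquad R=M\mathcal U .
$$
Then $Lx_u(T)=Le^{TA}x_0+Mu$. The set $R\subset\mathbb R^k$ is compact and convex, with $0$ in its interior. The *switching functions* of $p\in\mathbb R^k$ are $\sigma_i^p=p^\top g_i$. A vector $p$ is an outer normal to $R$ at $Mu$ exactly when $\sigma^p_iu_i=|\sigma_i^p|$ a.e. for all $i$.

Let $W_i$ be the span of $g_i([0,T])$, and set
$$
I(p)=\{i:\sigma_i^p\equiv0\},\qquad W(p)=\sum_{i\in I(p)}W_i .
$$
For $i\notin I(p)$, let $Z_i(p)$ count the zeros of $\sigma_i^p$ in $[0,T]$ with multiplicity, and let $Z(p)$ be the sum of these numbers. The *switching condition* is
$$
Z(p)+\dim W(p)\le k-1\qquad\text{for all }p\ne0. \tag{S}
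$$
Finally, $\kappa-1$ denotes the largest multiplicity of a zero of a nontrivial switching function, with $\kappa=1$ if there are no zeros.

**Remark 1.3.** For one input, (S) says that the components of $g_1$ form an extended Chebyshev system. This is the setting of Feldbaum's theorem on $n$ intervals [4] and of the Markov moment problem [10], where it is classical that controls with few switchings are determined by their moments. Our proof shows that small smooth perturbations of a switching function still generate boundary points of $R$. This viewpoint is related to the exact perturbation of linear programs [11].

## 2. An error bound for the lower level problem

For an integer $r\ge0$ and a smooth $w:[0,T]\to\mathbb R^m$, let $\|w\|_r$ be the largest supremum norm of the derivatives $w_i^{(j)}$, $j\le r$. Define
$$
\|u\|_{-r}=\sup\Big\{\int_0^Tw^\top u\,dt:\ \|w\|_r\le1\Big\}.
$$
By approximation, $\int w^\top u\le\|w\|_r\|u\|_{-r}$ also holds for $w\in W^{r,\infty}$. The letter $C$ denotes constants that may change from line to line.

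We work with the auxiliary value functions
$$
G_w(z)=\max\Big\{\int_0^Tw^\top u\,dt:\ u\in\mathcal U,\ Mu=z\Big\},\qquad z\in R .
$$
They are concave and, by weak* compactness, upper semicontinuous. Suppose that $u$ attains $G_w(z)$ and that $-\ell$ is a supergradient at $z$. Then $u$ maximizes $\int(w+\sigma^\ell)^\top u$ over $\mathcal U$, so
$$
(w_i+\sigma_i^\ell)u_i=|w_i+\sigma_i^\ell|\quad\text{a.e.},\qquad i=1,\dots,m. \tag{2.1}
$$
If $G_w$ is $\Lambda$-Lipschitz on $R$, such an $\ell$ with $|\ell|\le\Lambda$ exists at every point of $R$, as a limit from the interior.

We also need the sublevel set estimate [3]: if $|f^{(j)}|\ge\varepsilon$ on an interval and $j\ge1$, then the part of this interval where $|f|\le\lambda$ has measure at most $C_j(\lambda/\varepsilon)^{1/j}$.

**Lemma 2.1.** *Let (S) hold. For every unit vector $p$ there are $\varepsilon_p,C_p>0$ with the following property. If $i\notin I(p)$ and $f$ is smooth with $\|f-\sigma^p_i\|_{\kappa-1}\le\varepsilon_p$, then $f$ has at most $Z_i(p)$ zeros. If $\kappa\ge2$, then also*
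$$
\operatorname{meas}\{|f|\le h^{\kappa-1}\}\le C_ph\qquad(0<h\le1).
$$

*Proof.* Choose $\varepsilon_p$ and disjoint intervals around the zeros of $\sigma_i^p$ such that $|(\sigma_i^p)^{(j)}|\ge2\varepsilon_p$ near a zero of multiplicity $j$, and $|\sigma_i^p|\ge2\varepsilon_p$ elsewhere. The same inequalities hold for $f$ with $\varepsilon_p$. Now apply Rolle's theorem and the sublevel set estimate, noting that $j\le\kappa-1$. □

**Theorem 2.2.** *Consider the following statement: there is $C$ such that for all $u\in\mathcal U$ and $z\in R$ there exists $u'\in\mathcal U$ with*
$$
Mu'=z,\qquad\|u'-u\|_{-r}\le C|z-Mu|^\theta. \tag{2.2}
$$
*It holds with $\theta=1$ for some $r$ if and only if (S) holds. In that case it holds for every $r\ge0$ with $\theta=\min\{1,(r+1)/\kappa\}$.*

*Proof.* The set $\{u'\in\mathcal U:Mu'=z\}$ is convex and weak* compact. The minimax theorem therefore gives
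$$
\min_{Mu'=z}\|u-u'\|_{-r}=\sup_{\|w\|_r\le1}\Big(\int w^\top u-G_w(z)\Big).
$$
Taking the supremum over all $u$ with a given value of $Mu$, we see that (2.2) is equivalent to
$$
|G_w(z)-G_w(z')|\le C|z-z'|^\theta\qquad(z,z'\in R,\ \|w\|_r\le1). \tag{2.3}
$$

*Step 1: (S) implies (2.3) with $\theta=1$ for $r\ge\kappa-1$.* Cover the unit sphere by finitely many of the sets
$$
O_p=\{q:\|\sigma^q-\sigma^p\|_{\kappa-1}<\varepsilon_p/2\},
$$
and let $\Lambda$ be the largest of the corresponding numbers $2/\varepsilon_p$.

Let $\|w\|_{\kappa-1}\le1$. Suppose that $G_w$ is differentiable at $z\in\operatorname{int}R$ and that $\ell=-\nabla G_w(z)$ satisfies $|\ell|\ge\Lambda$. Choose a set $O_p$ of the cover containing $\ell/|\ell|$. Then $(w+\sigma^\ell)/|\ell|$ is within $\varepsilon_p$ of $\sigma^p$.

Let $u$ attain $G_w(z)$. By (2.1) and Lemma 2.1, each $u_i$ with $i\notin I(p)$ is bang-bang with at most $Z_i(p)$ switchings. The other components contribute a vector of $W(p)$ to $z=Mu$. Thus $z$ lies in a fixed finite union of smooth images of sets of dimension $Z(p)+\dim W(p)\le k-1$. This union is a null set in $\mathbb R^k$.

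It follows that $|\nabla G_w|<\Lambda$ almost everywhere. Being concave, $G_w$ is therefore $\Lambda$-Lipschitz on $\operatorname{int}R$. Concavity and upper semicontinuity give $G_w(z)=\lim_{s\uparrow1}G_w(sz)$, so the bound extends to $R$.

*Step 2: the distance to the boundary.* Write $d(z)=\operatorname{dist}(z,\partial R)$. We claim that if $|p|=1$ and $\|f-\sigma^p\|_{\kappa-1}\le1/(2\Lambda)$, then
$$
d(Mu)\le2\sum_i\int_0^T(|f_i|-f_iu_i)\,dt\qquad(u\in\mathcal U). \tag{2.4}
$$
Indeed, $G_f(z)=p^\top z+G_{f-\sigma^p}(z)$, and the last term is $\frac12$-Lipschitz by Step 1. For $z=Mu$ this gives
$$
\sum_i\int|f_i|\ \ge\ G_f(z+d(z)p)\ \ge\ G_f(z)+\tfrac12d(z)\ \ge\ \int f^\top u+\tfrac12d(z).
$$

*Step 3: the case $r<\kappa-1$.* Decrease the numbers $\varepsilon_p$ to at most $1/(2\Lambda)$ and choose a new finite cover. Let $\|w\|_r\le1$. Extend $w$ beyond $[0,T]$ by Taylor polynomials, and convolve at scale $h\le1$ with a kernel whose moments of orders $1,\dots,r$ vanish. This gives $w^h$ with
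$$
\|w-w^h\|_0\le C_0h^r,\qquad\|w^h\|_{\kappa-1}\le C_0h^{r+1-\kappa}.
$$
Fix $C_1\ge C_0$ such that $C_0/C_1\le\varepsilon_p/2$ for all sets of the cover.

Let $z$ be an interior point of differentiability, let $u$ attain $G_w(z)$, and put $\ell=-\nabla G_w(z)$. Suppose that $|\ell|\ge C_1$ and $\ell/|\ell|\in O_p$. Define $h$ by $h^{\kappa-1-r}=C_1/|\ell|$, and set
$$
f_i=(w_i^h+\sigma_i^\ell)/|\ell|\quad(i\notin I(p)),\qquad f_i=0\quad(i\in I(p)).
$$
Then $\|f-\sigma^p\|_{\kappa-1}\le\varepsilon_p$. Since $\|w-w^h\|_0/|\ell|\le h^{\kappa-1}$, equation (2.1) shows that $u_i=\operatorname{sign}f_i$ wherever $|f_i|>h^{\kappa-1}$. By (2.4) and Lemma 2.1, $d(z)\le Ch^\kappa$.

With $\theta=(r+1)/\kappa$, this reads $|\ell|\le Cd(z)^{\theta-1}$. The same bound is trivial when $|\ell|<C_1$. Hence the local Lipschitz constant of $G_w$ is at most $Cd^{\theta-1}$ throughout $\operatorname{int}R$.

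Let $R$ contain the ball of radius $\rho$ about $0$. Then $d((1-s)z)\ge\rho s$ for $z\in R$ and $0\le s\le1$. If $s=|z-z'|\le1$, integration along the polygon $z,(1-s)z,(1-s)z',z'$ gives (2.3). For $s>1$ it follows from the boundedness of $G_w$.

*Step 4: necessity of (S).* Assume (2.3) with $\theta=1$, and fix a unit vector $p$. For $i\notin I(p)$ write
$$
\sigma_i^p(t)=\chi_i(t)\prod_{a=1}^{Z_i(p)}(t-t_{i,a}), \tag{2.5}
$$
where $\chi_i$ has no zero in $[0,T]$. Replace the $t_{i,a}$ by distinct nearby points $\tau_{i,a}\in(0,T)$ and call the result $f_i$. The vectors $\tau$ range over a nonempty open subset of $\mathbb R^{Z(p)}$.

Put $f_i=0$ for $i\in I(p)$, $w=f-\sigma^p$ and $u=\operatorname{sign}f$, with $\operatorname{sign}0=0$. Since $u$ maximizes $\int f^\top u$, it attains $G_w(Mu)$. Thus (2.1) holds for some $\ell$ with $|\ell|\le C\|w\|_r$.

Let $q=p-\ell$, so that $w+\sigma^\ell=f-\sigma^q$. By (2.1), we have $q\perp W(p)$ and $\sigma_i^q(\tau_{i,a})=0$. If $\tau$ is close enough to the original zeros, then $q$ is close to $p$, and so $\sigma_i^q\not\equiv0$ for $i\notin I(p)$.

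Each $\tau_{i,a}$ is therefore a simple zero of some derivative of $\sigma_i^q$. By the implicit function theorem, the pairs $(q/|q|,\tau)$ lie in countably many manifolds of dimension $k-1-\dim W(p)$. Their projections cover an open subset of $\mathbb R^{Z(p)}$, which proves (S). □

**Remark 2.3.** The proof uses only that the $g_i$ are analytic on $[0,T]$ and that their values span $\mathbb R^k$. It therefore covers analytic time-varying systems. For fixed $g_i$, Step 1 applies on every subinterval $[0,T']$ with the same $\Lambda$.

## 3. Single level transformation

Write $J(u,v)=\Phi(x_u(T),y_{u,v}(T))$. A pair of controls is *admissible* if $Dx_u(T)=Ey_{u,v}(T)$. Its *gap* is then
$$
\gamma(u,v)=c^\top x_u(T)-\mathcal V(Ey_{u,v}(T))\ge0,
$$
and it is *feasible* if the gap vanishes. Thus ULP becomes the following problem.

**Problem 3.1** (SLOCP). *Minimize $J(u,v)$ over all admissible pairs with $\gamma(u,v)\le0$.*

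Local notions refer to the distance $\|x-\hat x\|_{L^\infty}+\|v-\hat v\|_{L^1}$.

**Definition 3.2.** SLOCP is *partially calm of order $\theta\in(0,1]$* at a local solution $(\hat u,\hat v)$ if, for some $\mu\ge0$, all nearby admissible pairs satisfy
$$
J(u,v)+\mu\,\gamma(u,v)^\theta\ge J(\hat u,\hat v).
$$

Order one is ordinary partial calmness, that is, local exactness of the penalty in [15, (3.15)].

Correcting the follower's control may move the target $Ey(T)$. We therefore call a local solution *regular* if at least one of the following holds.

- $(R_1)$ The target $Ey_{u,v}(T)$ does not depend on $u$.
- $(R_2)$ The vectors $E\,\partial_vy_{\hat u,\hat v}(T)(v-\hat v)$, $v\in L^\infty([0,T],V)$, cover a neighborhood of $0$ in $\mathbb R^{k-1}$.

The leader is *separated* if $F(x,y,v)=F_1(x,y)+F_2(y,v)$ with $F_1\in C^2$.

We will use the adjoint system
$$
\dot p_x=-A^\top p_x-\nabla_xF^\top p_y,\qquad\dot p_y=-\nabla_yF^\top p_y. \tag{3.1}
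$$
If $(p_x,p_y)(T)$ is the gradient of a function of $(x(T),y(T))$, then $B^\top p_x$ is the gradient of that function with respect to $u$.

**Lemma 3.3.** *For all $u,u',v$ we have*
$$
|x_u(T)-x_{u'}(T)|+|y_{u,v}(T)-y_{u',v}(T)|\le C\|u-u'\|_{-r}
$$
*with $r=1$. For a separated leader, this holds with $r=2$.*

*Proof.* For bounded terminal values, (3.1) bounds $p_x$ and $p_y$ in $W^{1,\infty}$, uniformly in the controls. For a separated leader, $\nabla_xF=\nabla_xF_1(x(t),y(t))$ is uniformly Lipschitz in $t$, so $p_x$ is bounded in $W^{2,\infty}$. Integrate the gradient along the segment from $u$ to $u'$. □

**Theorem 3.4.** *Let (S) hold. At every regular local solution, SLOCP is partially calm of order $\min\{1,2/\kappa\}$. If the leader is separated, it is partially calm there of order $\min\{1,3/\kappa\}$.*

*Proof.* Take $r$ from Lemma 3.3 and put $\theta=\min\{1,(r+1)/\kappa\}$. Let $(u,v)$ be admissible and close to $(\hat u,\hat v)$, with target $b$ and gap $\gamma$. Since $J$ is bounded, it suffices to treat small $\gamma$.

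The point $Mu-\gamma e_1$ belongs to $R$, and every control that reaches it solves LLP($b$). Theorem 2.2 gives such a control $u'$ with $\|u'-u\|_{-r}\le C\gamma^\theta$. Bounded sequences that tend to zero in this norm tend to zero weak*. Hence $x_{u'}-x_u$ is uniformly small when $\gamma$ is small. By Lemma 3.3,
$$
|J(u',v)-J(u,v)|+|Ey_{u',v}(T)-b|\le C\gamma^\theta .
$$

We now restore the target. Under $(R_1)$ we take $v'=v$. Under $(R_2)$, choose $v_1,\dots,v_N$ whose associated vectors positively span $\mathbb R^{k-1}$, and put
$$
v^\alpha=v+\sum_j\alpha_j(v_j-v),\qquad\Psi(\alpha)=Ey_{u',v^\alpha}(T).
$$
Both $\Psi$ and $\Psi'$ are continuous in $(\alpha,x_{u'},v)$. At the reference point, $\Psi'(0)\mathbb R^N_+=\mathbb R^{k-1}$. Under these conditions, Robinson's stability theorem [17] provides $\alpha\ge0$ with $\Psi(\alpha)=b$ and $|\alpha|\le C|\Psi(0)-b|$. We take $v'=v^\alpha$.

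In both cases $(u',v')$ is feasible and close to $(\hat u,\hat v)$, with $\|v'-v\|_{L^1}\le C\gamma^\theta$. Therefore
$$
J(\hat u,\hat v)\le J(u',v')\le J(u,v)+C\gamma^\theta .\qquad\square
$$

For $\kappa\ge3$, ordinary partial calmness can fail, as we show in Section 4. The necessary conditions remain true nevertheless.

**Theorem 3.5.** *Let (S) hold. Let $(\hat u,\hat v)$ be a local solution such that $\hat b=E\hat y(T)$ is an interior point of $\operatorname{dom}\mathcal V$. Then there are $\lambda_0\ge0$ and $\eta\in\mathbb R^{k-1}$, not both zero, together with $\mu\ge0$, $\zeta\in\partial\mathcal V(\hat b)$ and a solution of (3.1) along $(\hat u,\hat v)$, such that*
$$
\begin{aligned}
&\hat u(t)\text{ minimizes }p_x(t)^\top Bu\text{ over }[-1,1]^m&&\text{a.e.},\\
&\hat v(t)\text{ minimizes }p_y(t)^\top F(\hat x(t),\hat y(t),v)\text{ over }V&&\text{a.e.},\\
&p_x(T)=\lambda_0\nabla_x\Phi+D^\top\eta+\mu(c-D^\top\zeta),\\
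&p_y(T)=\lambda_0\nabla_y\Phi-E^\top\eta .
\end{aligned} \tag{3.2}
$$
*Under $(R_2)$ one can take $\lambda_0=1$.*

For $\lambda_0=1$ and $\xi=\eta-\mu\zeta$, these are conditions (3.8)–(3.13) of [15]. The degenerate choice $\lambda_0=0$, $\eta=0$, $\mu=1$, which only restates the follower's optimality, is excluded.

*Proof.* Put $\hat z=M\hat u\in\partial R$. Since $\hat b$ is interior, $\hat z+se_1\in\operatorname{int}R$ for some $s>0$. Thus every unit normal at $\hat z$ has a negative first component. By compactness, the same holds at nearby boundary points. This has two consequences:

- every nonzero normal at $\hat z$ is a positive multiple of $(-1,\zeta)$ with $\zeta\in\partial\mathcal V(\hat b)$;
- every $u$ with $Mu\in\partial R$ near $\hat z$ solves LLP($Dx_u(T)$).

Fix a unit normal $p$ at $\hat z$ and put $I=I(p)$. The components $\hat u_i=\operatorname{sign}\sigma_i^p$, $i\notin I$, have finitely many switching times $\hat\tau$. Move these slightly to $\tau$, and choose the components with $i\in I$ arbitrarily. Shifting the corresponding zeros in (2.5), with their multiplicities, gives a function $f$ close to $\sigma^p$ for which the right side of (2.4) vanishes. Hence all these controls have $Mu\in\partial R$.

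It follows that $(\hat\tau,\hat u_I,\hat v)$ locally minimizes $J$ over $(\tau,u_I,v)$, with $Dx(T)=Ey(T)$ as the only terminal constraint.

To obtain multipliers for this problem, write $x=X(t,\tau)+\tilde x$, where $\tilde x$ is the response to $u_I$ from the initial state zero. Regard $\tau$ as a constant state. The function $X(t,\cdot)$ is uniformly Lipschitz, and it is smooth near $\hat\tau$ unless $t$ is a switching time. Adjoining the state $\int_0^t|v-\hat v|$ makes the minimum a strong local one. The minimum principle for Lipschitz dynamics [18, Theorem 6.2.1] thus applies, and its adjoint inclusion is an equation almost everywhere.

It gives $(\lambda_0,\eta)\ne0$ and a solution of (3.1) satisfying (3.2) with $\mu=0$, apart from the minimum condition for the $u_i$ with $i\notin I$. It also gives stationarity with respect to $\tau$. Put $w=B^\top p_x$. The derivative of the Lagrangian with respect to a switching time $t$ of $\hat u_i$ is $\pm2w_i(t)$. Hence $w_i$ vanishes at these times.

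It remains to obtain the missing minimum conditions. For $i\notin I$, let $\omega_i$ be a polynomial with the sign of $\hat u_i$ whose only zeros are simple zeros at the switching times. Put $\omega_i=0$ for $i\in I$. All controls reaching $\hat z$ agree with $\hat u$ outside $I$, so $\hat u$ attains $G_{-\omega}(\hat z)$. This function is Lipschitz on $R$ by Theorem 2.2. Thus (2.1) gives $\ell$ with
$$
\sigma_i^\ell\hat u_i\ge|\omega_i|\quad(i\notin I),\qquad\sigma_i^\ell\hat u_i=|\sigma_i^\ell|\quad(i\in I).
$$
In particular $\ell$ is a nonzero normal at $\hat z$, say $\ell=\alpha(-1,\zeta)$ with $\alpha>0$.

Since $w$ is Lipschitz, there is $s>0$ with $|w_i|\le s|\omega_i|$ for all $i\notin I$. Consequently $\hat u$ minimizes $(w-s\sigma^\ell)^\top u$ pointwise. Replacing $p_x$ by $p_x-se^{(T-t)A^\top}L^\top\ell$ preserves (3.1) and gives (3.2) with $\mu=s\alpha$.

Finally, if $\lambda_0=0$, the minimum condition for $v$ implies $\eta^\top E\,\partial_vy_{\hat u,\hat v}(T)(v-\hat v)\le0$ for all $v$. Under $(R_2)$ this forces $\eta=0$, which is excluded. □

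**Remark 3.6.** Let (S) hold and let $l\in C^2(\mathbb R^n)$, not necessarily convex. By Theorem 2.2 and Lemma 3.3, the value function
$$
z\mapsto\min\Big\{\int_0^Tl(x_u)\,dt:\ Mu=z\Big\}
$$
is Hölder continuous of order $\min\{1,3/\kappa\}$ on all of $R$. For $\kappa\le3$ it is thus Lipschitz up to $\partial R$. At boundary points every minimizer has an abnormal multiplier, so [15, Theorem 2.2] does not apply there.

## 4. The critical horizon

From now on $k=n$, so the follower's cost and constraints together determine its final state. After a linear change of the coordinate $z$, we may take $g_i(t)=e^{-tA}B_i$. Then $W_i$ is the controllable subspace of $(A,B_i)$, and
$$
\kappa=\max_i\dim W_i .
$$
Let $N(p,T)$ be the total number of sign changes in $(0,T)$ of the nontrivial functions $\sigma_i^p$. With $\sup\emptyset=0$, define the *critical horizon*
$$
T^*=\sup\{T>0:\ N(p,T)+\dim W(p)\le n-1\text{ for all }p\ne0\}.
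$$
It depends only on $(A,B)$.

For one input, the next lemma is a case of a theorem of Hartman [7]. The splitting device in its proof is due to Nuij [14].

**Lemma 4.1.** *Condition (S) holds if $T<T^*$ and fails if $T>T^*$.*

*Proof.* The second claim follows from $N(p,T)\le Z(p)$. For the first, choose $\delta>0$ with $T+2\delta<T^*$.

For small $\epsilon\neq0$, replacing $p$ by $p-\epsilon A^\top p$ preserves $I(p)$ and replaces each switching function $\sigma$ by $\sigma+\epsilon\dot\sigma$. If $\sigma=(t-t_0)^j\chi$ with $\chi(t_0)\ne0$, then
$$
\sigma+\epsilon\dot\sigma=(t-t_0)^{j-1}\big[(t-t_0)(\chi+\epsilon\dot\chi)+\epsilon j\chi\big].
$$
The bracket has a simple zero that is close to $t_0$ but different from it. Repeating this step with successively smaller $\epsilon$, we obtain $q$ with $I(q)=I(p)$ whose switching functions have at least $Z(p)$ simple zeros in $(-\delta,T+\delta)$. Hence
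$$
Z(p)\le N(e^{\delta A^\top}q,\,T+2\delta)\le n-1-\dim W(p).\qquad\square
$$

An *instance* is a choice of all data other than $A,B,T$, subject to $(A_2)$, $(A_3)$ and $k=n$. It is *polynomial* if $F$ and $\Phi$ are polynomials and $V$ is a box.

**Theorem 4.2.** *In each of the following cases there is a polynomial instance with a global solution that satisfies $(R_1)$, $(R_2)$ and $\hat b\in\operatorname{int}\operatorname{dom}\mathcal V$, and that has the stated property.*

(a) *If $T<T^*$ and $\kappa>2$, partial calmness fails for every order greater than $2/\kappa$.*

(b) *If $T<T^*$ and $\kappa>3$, the leader is separated and partial calmness fails for every order greater than $3/\kappa$.*

(c) *If $T>T^*$, the leader is separated, partial calmness fails for every order greater than $1/2$, and (3.1)–(3.2) have no solution with $(\lambda_0,\eta)\ne0$.*

*Proof.* **A common construction.** Let $W_0$ be a subspace, let $p_0\not\perp W_0$, and let $z^*=Mu^*$ maximize $p_0^\top z$ over $R\cap W_0$. Since $0\in\operatorname{int}R$, the sum rule for normal cones gives a normal $p$ to $R$ at $z^*$ that agrees with $p_0$ on $W_0$.

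Take $x_0=0$ and choose $c,D$ such that
$$
c^\top x_u(T)=-p^\top Mu,\qquad Dx_u(T)=D_0Mu,\qquad\ker D_0=\mathbb Rz^* .
$$
Since $p^\top z^*>0$, assumption $(A_2)$ holds. The follower pushes $Mu$ as far as possible in the direction $z^*$. As $0\in\operatorname{int}\operatorname{dom}\mathcal V$, its optimal endpoint $z(b)$ is continuous near $b=0$, and $z(0)=z^*$.

Give the leader a state $b=Ey$ with $b(0)=0$ and $\dot b=v^b\in[-\delta,\delta]^{n-1}$. Let $R$ contain the ball of radius $\rho$ about $0$. Choose $\delta$ so small that every attainable $b$ is interior to $\operatorname{dom}\mathcal V$ and satisfies $|z(b)-z^*|\le\rho/2$. Any $u$ with $Mu$ close to $z^*$ becomes admissible with the constant control $v^b=D_0Mu/T$. We always make this choice, and then $(R_1)$ and $(R_2)$ hold.

Let $q$ be a unit normal at such a point $z(b)$. Then $q^\top z(b)\ge\rho$, so
$$
q^\top z^*>0,\qquad\text{and in particular}\qquad q\not\perp W_0. \tag{4.1}
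$$
Every admissible pair satisfies $Mu+\gamma z^*/(p^\top z^*)\in R$, and therefore
$$
\gamma(u,v)\le C\,q^\top(z(b)-Mu). \tag{4.2}
$$

With a left inverse $B^+$ of $B$, we have
$$
U(t):=\int_0^tu=B^+\Big(x(t)-A\int_0^tx\Big).
$$
We take $t$, $\int_0^tx$ and the integrals occurring below as further states of the leader. Integrals of $u$ against polynomials are expressed through $U$ by integration by parts. All the following costs then define polynomial instances.

**Preparation for (a) and (b).** Fix $i$ with $\dim W_i=\kappa$, and put $t_0=T/2$. Use the construction with $W_0=W_i$ and with $p_0$ such that $\sigma_i^{p_0}$ has a zero of order $\kappa-1$ at $t_0$.

By (4.1), the component $u_i$ of every feasible pair is bang-bang with at most $n-1$ switchings. By (4.2) with $q=p/|p|$, changing $u_i^*$ on $[t_0,t_0+4nh]$ produces a gap $O(h^\kappa)$.

**Proof of (b).** Add a control $v_0\in[-1,1]$ and put
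$$
\Delta(t)=U_i(t)-\int_0^tv_0,\qquad J=\int_0^T\Delta^2-\epsilon\Big(\int_0^T(1-v_0^2)\Big)^3 .
$$
This leader is separated.

For a feasible pair let $a=\|u_i-v_0\|_{L^1}$, so that $\int(1-v_0^2)\le2a$. The function $\Delta$ is monotone on each of the at most $n$ arcs of $u_i$, whence $\max|\Delta|\ge a/(2n)$. Also $\max|\Delta|^3\le6\int\Delta^2$, because $\Delta(0)=0$ and $|\dot\Delta|\le2$.

For small $\epsilon$ we conclude that $J\ge0$ on all feasible pairs. Thus $u=u^*$, $v_0=u_i^*$ is a global solution with $J=0$. Setting $u_i=v_0=0$ on $[t_0,t_0+h]$ gives $J=-\epsilon h^3$ and $\gamma=O(h^\kappa)$, which proves (b).

**Proof of (a).** We use the elementary inequality
$$
\|f\|_{L^1}^2\le8\int|t-s|\,|f(t)|\,dt\qquad(|f|\le2,\ s\in\mathbb R). \tag{4.3}
$$
Choose a polynomial $\omega$ with the sign of $u_i^*$. Let it have simple zeros at the switching times, a double zero at $t_0$ if this is not a switching time, and no other zeros. Define
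$$
Q(u)=\int\omega\,(u_i^*-u_i)+\Big(\int(u_i^*-u_i)\Big)^2 .
$$
Then $\|u_i-u_i^*\|_{L^1}^2\le CQ(u)$. Away from a double zero, this follows from the first term and (4.3). Near a double zero, $u_i^*-u_i$ has one sign, so its mass there is at most $|\int(u_i^*-u_i)|$ plus its mass elsewhere.

Let $\Omega$ be the piecewise linear function supported in $[0,4n]$ with $\Omega(j)=\sin(\pi j/2)$ for $j=0,\dots,4n$. Put $t_j=t_0+jh$ and $\Omega_h(t)=h\,\Omega((t-t_0)/h)$, with $\Omega_0=0$. There are constants $a_j$ with $\sum a_j=0$ such that
$$
\dot\Omega_h=\sum_ja_j\operatorname{sign}(t-t_j).
$$
The function $\Omega_h$ consists of $n$ periods, each with integral zero and $L^1$ norm $2h^2$. For a feasible pair, $u_i$ is constant on at least one period. Hence
$$
\int\Omega_hu_i\le(2n-2)h^2. \tag{4.4}
$$

Add controls $v_j\in[-1,1]$ and $v^h\in[0,1/(16n)]$, and let $h=\int_0^Tv^h$. Put $\Delta_j=v_j-\operatorname{sign}(t-t_j)$ and
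$$
P=\sum_j\int\big(|t-t_j|-(t-t_j)v_j\big)=\sum_j\int|t-t_j|\,|\Delta_j| .
$$
This is a polynomial in $h$, $\int v_j$ and $\int tv_j$. The leader's cost is
$$
J=\int\Big(\sum_ja_jv_j\Big)\big(U_i-U_i^*(t_0)\big)+(2n-1)h^2+C_2P+\epsilon Q(u).
$$
Its first term equals
$$
-\int\Omega_hu_i+\sum_ja_j\int\Delta_j\,\big(U_i-U_i^*(t_0)\big).
$$
We have $|U_i(t)-U_i^*(t_0)|\le|t-t_j|+4nh+C\sqrt Q$. By (4.3), the last sum is therefore bounded in absolute value by
$$
C\big(P+\sqrt P\,(h+\sqrt Q)\big)\le C_2P+\tfrac12h^2+\epsilon Q,
$$
provided that $C_2$ is large in terms of $\epsilon$.

Together with (4.4), this gives $J\ge0$ on all feasible pairs. Equality holds for $u=u^*$, $h=0$ and $\Delta_j=0$, so this is a global solution.

Now take $h>0$ and $\Delta_j=0$, and replace $u_i^*$ by $\operatorname{sign}\Omega_h$ on $[t_0,t_0+4nh]$. Then $Q\le Ch^2$ with $C$ independent of $\epsilon$. If $\epsilon$ was chosen small, then
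$$
J=-h^2+\epsilon Q\le-h^2/2,\qquad\gamma=O(h^\kappa).
$$
These pairs converge to the solution as $h\to0$, which proves (a).

**Proof of (c).** Choose $p_0\neq0$ with $N:=N(p_0,T)\ge n-\dim W(p_0)$, and write $I=I(p_0)$, $W=W(p_0)$. Let $i_1,\dots,i_N$ be the components in which the sign changes occur. Call $\tau\in\mathbb R^N$ *generic* if every subfamily of the vectors $g_{i_a}(\tau_a)$ has its largest possible rank modulo $W$. By analyticity, the generic vectors form an open dense set.

We claim that there is a nonempty set $K$ of indices outside $I$ such that, for generic $\tau$,
$$
W+\operatorname{span}\{g_{i_a}(\tau_a):i_a\in K\}=W+\sum_{i\in K}W_i=:W_0. \tag{4.5}
$$
If the $N$ vectors are independent modulo $W$, they span $\mathbb R^n/W$, and we take all indices outside $I$. Otherwise, let $K$ consist of the indices occurring in a minimal dependent subfamily. Each member $g_{i_a}(\tau_a)$ lies in the span of $W$ and the other members. By genericity it stays there when $\tau_a$ varies slightly. Hence this span contains $W_{i_a}$, which proves (4.5).

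Apply the common construction to $W_0$ and $p_0$. We have $u_i^*=\operatorname{sign}\sigma_i^{p_0}$ for $i\in K$. Since $W\subset W_0\cap p_0^\perp$, we may choose the maximizer with $u_i^*=0$ for $i\in I$.

Obtain $\bar u$ from $u^*$ by moving the switching times of the components in $K$ slightly, into generic position. Let $\Pi_j$ be polynomials converging uniformly to the primitive $\bar U$ of $\bar u$. We consider the separated leaders with the tracking costs
$$
J_j(u)=\int_0^T|U-\Pi_j|^2dt .
$$
The feasible controls form a weak* compact set, so global solutions $u^j$ exist. Along a subsequence they converge weak* to a feasible $\hat u$. Comparison with $u^*$ gives
$$
\|\hat U-U^*\|_{L^2}\le2\|\bar U-U^*\|_{L^2}.
$$
By choosing $\bar u$ close to $u^*$, we can thus keep $\hat u$, and $u^j$ for large $j$, in any prescribed weak* neighborhood of $u^*$.

The gradient of $J_j$ at $u^j$ is $w^j(t)=2\int_t^T(U^j-\Pi_j)$. Let $N_0$ bound the number of zeros in $[0,T]$ of every nontrivial switching function. Such a bound exists because these functions solve a fixed linear differential equation. Consider the following property of a pair $(u,w)$.

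> $(*)$ For each $i$, either (I) $u_i$ minimizes $\int w_iu_i$, or (II) $u_i$ is bang-bang with at most $N_0$ switchings and $w_i$ vanishes at all of them.

*Calmness of an order greater than $1/2$ at $u^j$ implies $(*)$ for $(u^j,w^j)$.* Let $q$ be a unit normal at $Mu^j$. By (4.2), small changes of a component $i\in I(q)$ keep the gap zero, which gives (I). For $i\notin I(q)$, moving a switching time $t$ by $s$ produces a gap $O(s^2)$ and changes the cost by $\pm2w_i^j(t)s+o(s)$. This gives (II).

*Conditions (3.1)–(3.2) with $(\lambda_0,\eta)\neq0$ also imply $(*)$.* The minimum condition for the interior control $v^b$ forces $\eta=0$, so we may take $\lambda_0=1$. Then $B^\top p_x=w^j-\sigma^q$ for a possibly zero normal $q$ at $Mu^j$. If $\sigma_i^q\equiv0$, we get (I). Otherwise $u^j_i=\operatorname{sign}\sigma^q_i$, and both $\sigma_i^q$ and $w_i^j-\sigma_i^q$ vanish at its switching times. This gives (II).

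It therefore suffices to show that $(*)$ fails for all large $j$. Suppose not. Since $w^j$ converges uniformly to $w(t)=2\int_t^T(\hat U-\bar U)$, property $(*)$ passes to $(\hat u,w)$. We show that
$$
\hat u_i=\bar u_i\qquad(i\in I\cup K). \tag{4.6}
$$
Put $\Delta=\hat U_i-\bar U_i$. In case (I),
$$
0\ge\int w_i(\hat u_i-\bar u_i)=2\int\Delta^2,
$$
as required. Case (II) cannot occur for $i\in I$, because $\hat u_i$ is then weak* close to zero.

There remains case (II) with $i\in K$. The function $\Delta$ is monotone on each arc of $\hat u_i$. It vanishes at $0$, and it has integral zero on every arc after the first. If $\Delta$ is constant on one arc, it thus vanishes there, then on the adjacent arcs, and hence everywhere.

Otherwise $\bar u_i=-\hat u_i$ on part of every arc of $\hat u_i$. The sequence of signs of $-\hat u_i$ is then a subsequence of that of $\bar u_i$. By weak* closeness to $u_i^*$, the latter is a subsequence of that of $\hat u_i$. This is impossible, since the first and last sequences have equal length and opposite signs. So (4.6) holds.

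By (4.6), every normal at $M\hat u$ annihilates $W$ and the vectors $g_{i_a}(\tau_a)$ at the switching times of $\bar u_i$, $i\in K$. By (4.5) it annihilates $W_0$, contradicting (4.1). □

Combining Lemma 4.1 with Theorems 3.4, 3.5 and 4.2 gives the classification.

**Corollary 4.3.** *Let $(A,B)$ satisfy $(A_1)$, and let $T\ne T^*$.*

(a) *The conclusion of Theorem 3.5 holds in all instances, at all local solutions with $\hat b\in\operatorname{int}\operatorname{dom}\mathcal V$, if and only if $T<T^*$.*

(b) *All instances are partially calm at all regular local solutions if and only if $T<T^*$ and $\kappa\le2$.*

(c) *All instances with a separated leader are partially calm at all regular local solutions if and only if $T<T^*$ and $\kappa\le3$.*

## 5. Application to a pursuer-evader problem

**5.1. Critical horizons of pursuers.** The following facts are classical in substance [4, 6].

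**Proposition 5.1.** (a) *Suppose that the vectors $A^jB_i$, $0\le j<k_i$, are independent whenever $k_1+\dots+k_m=n$. Then $T^*>0$. This hypothesis holds for an open dense set of pairs $(A,B)$.*

(b) *If $A$ has a nonreal eigenvalue, then $T^*<\infty$.*

(c) *If $A$ has real spectrum and $\mathbb R^n=W_1\oplus\dots\oplus W_m$, then $T^*=\infty$.*

*Proof.* (a) Here $W(p)=\{0\}$ for all $p\ne0$. If $T^*=0$, there are unit vectors whose switching functions have $n$ zeros in total, all tending to $0$. By Rolle's theorem, a limit of these vectors annihilates one of the stated bases, which is impossible. The hypothesis says that finitely many nonzero polynomials in $(A,B)$ do not vanish.

(b) By controllability, some switching function has the form $e^{at}\cos(\omega t+\varphi)$ with $\omega\ne0$.

(c) Each nontrivial $\sigma_i^p$ is a real exponential polynomial with at most $\dim W_i-1$ zeros. Sum over $i\notin I(p)$. □

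The table lists planar pursuers with position $q$ and control $u\in[-1,1]^2$. Its last two columns give the best order of partial calmness that is valid at all regular local solutions of all instances, for $T<T^*$.

| Dynamics | $\kappa$ | $T^*$ | All leaders | Separated leaders |
|---|---|---|---|---|
| $\ddot q=u$, as in [15] | 2 | $\infty$ | 1 | 1 |
| $\ddot q=-\omega^2q+u$ | 2 | $\pi/\omega$ | 1 | 1 |
| $\ddot q=-\epsilon H\dot q+u$ | 3 | $\infty$ | $2/3$ | 1 |
| $q^{(3)}=u$ | 3 | $\infty$ | $2/3$ | 1 |
| $q^{(4)}=u$ | 4 | $\infty$ | $1/2$ | $3/4$ |

In the third row, $\epsilon>0$ and $H$ is the orthogonal projection onto $\mathbb R(1,-1)$. The switching functions are
$$
\alpha_1+\alpha_2t\pm(\alpha_3+\alpha_4e^{\epsilon t}).
$$
Each has at most two zeros. They cannot both have two, since at most one of them has a critical point unless both are constant. If one vanishes identically, the other is constant and $\dim W(p)=3$. Hence $T^*=\infty$ and $\kappa=3$.

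An arbitrarily weak oblique drag thus destroys partial calmness for some leaders, while the necessary conditions remain valid.

**5.2. Free final time.** The pursuer in [15] minimizes the capture time. The error bound applies to this problem too, without any continuity assumption on the minimum time function.

**Corollary 5.2.** *Let $\kappa\le2$ and $\bar T<T^*$. There is $C$ with the following property. If $u$ steers $x_0$ to a point in time $T\le\bar T$, and $T'$ is the minimum time for that point, then some time-optimal control $u'$ for it satisfies*
$$
\int_0^{T'}|x_u-x_{u'}|\,dt\le C(T-T').
$$

*Proof.* We may assume $T'>0$. The point $x_u(T)$ is reachable in time $T'$, and $|x_u(T')-x_u(T)|\le C(T-T')$. Theorem 2.2 on $[0,T']$ gives a control $u'$ that reaches it with $\|u-u'\|_{-1}\le C(T-T')$. The constant is uniform by Remark 2.3.

For a measurable function $\phi$ with $|\phi|\le1$,
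$$
\int_0^{T'}\phi^\top(x_u-x_{u'})=\int_0^{T'}w^\top(u-u'),\qquad w(s)=\int_s^{T'}B^\top e^{(t-s)A^\top}\phi(t)\,dt .
$$
Since $\|w\|_1\le C$, taking the supremum over $\phi$ proves the claim. □

For the pursuer of [15], this holds for every $\bar T$, although its time-optimal controls are in general not unique.

## 6. Conclusions and Outlook

For linear followers with box constraints, a count of the zeros of the switching functions decides whether Hoffman's error bound holds in a weak norm. When cost and constraints determine the final state, and apart from the critical horizon itself, the same count decides whether the value function approach gives correct necessary conditions for all instances at interior targets. Partial calmness for all regular instances requires in addition that no single input controls more than two states.

Corollary 4.3 leaves the case $T=T^*$ open. For $k<n$ we have characterized the error bound, but our bilevel results give only sufficient conditions. General polyhedral control sets, state constraints and nonlinear followers also remain to be treated.
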